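\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\mb}{\mathbf}
\newcommand{\A}{\mathbf A}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathcal V_n}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\he}{\widehat\eta}
\newcommand{\te}{\widetilde\eta}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\var}{\operatorname{var}}

\begin{document}
\title{Active constraints in mixture cure additive hazards models under partly interval censoring -- a sharp threshold for root-$n$ estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an additive hazards model the baseline hazard can vanish while every individual hazard stays positive. The non-negativity constraints of a penalized likelihood fit can then remain active in large samples. Li and Ma (2024) state a centred normal limit under active constraints for the mixture cure model, with a fixed number of basis functions. We let this number grow, and show that the constraints create a bias of order $\sigma\mu(\sigma)$. Here $\sigma^2=d/n$, $d$ is the effective number of basis functions, and $\mu(\sigma)$ is the length of time for which the baseline hazard is at most $\sigma$. The joint estimator of the regression coefficients and the cumulative baseline hazard is root-$n$ consistent if and only if $\sqrt d\,\mu(\sigma)$ is bounded, and efficient if and only if it tends to zero. For a quadratic zero the threshold is $d\asymp n^{1/3}$, which is the recommended basis size. For indicator bases we find the shifted normal limit at the threshold. A correction computed from the Lagrange multipliers is efficient whatever the zeros of the baseline hazard.
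\end{abstract}

\section{Introduction}\label{sec:intro}
After successful treatment of a tumour, some patients never relapse, and a relapse in the others is often known only to lie between two visits. Mixture cure models describe such data by one regression for the probability of being susceptible and another for the event time of a susceptible patient \citep{Farewell82,SyTaylor00}. When differences in risk are of interest, the second regression is naturally an additive hazards (AH) model \citep{LinYing94}.

\citet{LiMa24} fit the mixture cure AH model to partly interval-censored data by maximum penalized likelihood (MPL). They expand the baseline hazard in $m$ basis functions and constrain the coefficients and the individual hazards to be non-negative. Their Theorem 4.1 gives consistency, without a rate, when $m$ grows. Their Theorem 4.2 fixes $m$ and states a centred normal limit, with a covariance matrix adjusted for the active constraints. The same adjustment is used for the Cox model by \citet{Ma21} and for the accelerated failure time model by \citet{Bhaskaran24}.

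Two difficulties remain. First, a fixed basis does not describe the semiparametric estimator used in practice, for which \citet{LiMa24} recommend $m=n^{1/3}$. Second, the adjustment treats the active set as fixed, whereas it stays random when the true baseline hazard has zeros. This case is not exotic. Their own simulation has the baseline hazard $3t^2$, and all individual hazards in it are at least $0.1$.

Each difficulty has been studied separately. Semiparametric efficiency under interval censoring is known for the AH model \citep{Zeng06} and for Cox mixture cure models \citep{SMa10,Wu19}, but this work does not address zeros of the baseline hazard. In fixed dimension, an estimator on the boundary behaves like the projection of a normal vector on a cone \citep{Chernoff54,SelfLiang87,Andrews99}. \citet{Lee26} make this law explicit and show that it affects the unconstrained coordinates, although the rate is still root-$n$. \citet{Ketz18} recovers normality by one Newton step, and \citet{Fry26} and \citet{Shedden26} develop inference that is valid near the boundary. Gaussian approximations under shape constraints in growing dimension are used to build tests and confidence sets by \citet{Freyberger18} and \citet{CNS23}. We know of no result that gives the size of the bias caused by a growing number of non-negativity constraints in a hazard model, or that says when this bias destroys the root-$n$ rate.

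This paper gives such a result for the estimator of \citet{LiMa24}. It covers splines of every order, with or without a penalty, and baseline hazards with isolated zeros or whole intervals of zeros. The main step is a pair of matching bounds for the expected sum of the Lagrange multipliers. They yield necessary and sufficient conditions for root-$n$ consistency and for efficiency. We also prove that Ketz's Newton step removes the bias, even when the estimator it starts from is not root-$n$ consistent.

Section \ref{sec:model} sets out the model, and Section \ref{sec:opt} defines the correction and the effective dimension. The theorems are in Section \ref{sec:asym}. Section \ref{sec:res} applies them to particular designs, and Section \ref{sec:conc} concludes. The assumptions and all proofs are in the Supplementary Materials at the end of the paper.

\section{Model and likelihood function}\label{sec:model}
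The study period is $[0,\tau]$. A subject has incidence covariates $\mb z$ and external latency covariates $\mb x(t)$, and the time-fixed latency covariates are included in $\mb x(t)$. The parameter is $\eta=(\vt,g)$, where $\vt=(\beta,\gamma)\in\mathbb R^q$ and $g$ is a baseline hazard. Put
\[
h_\eta(t)=g(t)+\mb x(t)^\top\beta,\qquad H_\eta(t)=\int_0^th_\eta,\qquad \zeta_\eta=\mb z^\top\gamma .
\]
Given the covariates, the subject is susceptible with probability $\pi_\eta=e^{\zeta_\eta}/(1+e^{\zeta_\eta})$. A susceptible subject has survival function $S_\eta=e^{-H_\eta}$, so the event time has sub-density $f_\eta=\pi_\eta h_\eta S_\eta$. The true parameter is $\eta_0=(\vt_0,h_0)$. We omit the subscript $\eta$ when $\eta=\eta_0$. Thus $h$ is the true individual hazard, while $h_0$ is the true baseline hazard.

Each subject has visits $0=\tau_0<\tau_1<\dots<\tau_{N_*}\le\tau$, where $N_*$ is random. Each cell $(\tau_{j-1},\tau_j]$ is either monitored or not, and $I(t)$ indicates that $t$ lies in a monitored cell. An event in a monitored cell is seen exactly, at $t^L=t^R$, and then $\delta=1$. For an event in another cell we see only the cell $(t^L,t^R]$, and then $\delta^I=1$. Left censoring is the case $t^L=0$. Otherwise the subject is right-censored at $t^L=\tau_{N_*}$, and we put $\delta^R=1$ and, for convenience, $t^R=t^L$. The likelihood of one subject is
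\begin{equation}\label{lik}
p_\eta=\delta f_\eta(t^L)+\delta^I\pi_\eta\{S_\eta(t^L)-S_\eta(t^R)\}+\delta^R\{1-\pi_\eta+\pi_\eta S_\eta(t^L)\}.
\end{equation}
Let $\ell_\eta=\log p_\eta$, with the value $-\infty$ if $p_\eta\le0$.

We take $g=\sum_{u=1}^m\theta_u\psi_u$, where the $\psi_u$ are B-splines of order $k\ge1$. These are rescaled M-splines, and they are indicator functions when $k=1$. The space of all such $\eta$ is denoted by $\VV$ and identified with $\mathbb R^{q+m}$. The MPL estimator $\he$ is a global maximizer of
\[
\Phi(\eta)=\sum_{i=1}^n\ell_{\eta,i}-\omega J(\eta),\qquad J(\eta)=\eta^\top\mb R\eta,\quad\omega\ge0 .
\]
The penalty may be $\int g''^2$ for $k\ge3$, or $m^3\sum_u(\theta_{u-1}-2\theta_u+\theta_{u+1})^2$ for indicators of equal bins. The constraints are $\theta_u\ge0$, and $h_{\eta,i}(t)\ge0$ at finitely many times for each subject $i$. We also restrict $\vt$ to a compact set $\Theta$ and require $\theta_u\le\bar\theta$ for a constant $\bar\theta$.

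\section{Constrained optimal solution}\label{sec:opt}
\subsection{A correction from the dual variables}
Write the non-negativity constraints as $\mb M\eta\ge0$. A primal-dual algorithm returns $\he$ together with multipliers $\widehat\lambda\ge0$. When the compactness restrictions are inactive, these satisfy $\nabla\Phi(\he)+\mb M^\top\widehat\lambda=0$. Let $\widehat\A=-n^{-1}\nabla^2\Phi(\he)$, and define
\begin{equation}\label{corr}
\te=\he-(n\widehat\A)^{-1}\mb M^\top\widehat\lambda=\he+(n\widehat\A)^{-1}\nabla\Phi(\he).
\end{equation}
This is the Newton step of \citet{Ketz18}, and it costs one linear solve. We will see that it is well defined with probability tending to one. The baseline component of $\te$ may take small negative values. Its purpose is inference on the coefficients and on cumulative hazards.

\subsection{Smoothing parameter and effective dimension}
Put
\[
\rho=\omega/n,\qquad d=\min(m,\rho^{-1/4}),\qquad\sigma=\sqrt{d/n}.
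\]
The number $d$ is the effective number of basis functions, and $\sigma$ is the order of the standard deviation of an unconstrained estimate of $\theta_u$. We take $m$ and $\omega$ to be non-random and assume that
\begin{equation}\label{rates}
m\le n,\qquad \frac m{n^{1/4}}\to\infty,\qquad\frac d{n^{1/5}}\to\infty,\qquad\frac{d\min(m,d^{4/3})\log^2n}{n}\to0 .
\end{equation}
Without a penalty, this allows $m\asymp n^\nu$ for $1/4<\nu<1/2$. With a penalty, $m$ may be as large as $n$, provided $d\asymp n^\nu$ with $1/5<\nu<3/7$.

\section{Asymptotic properties of the MPL estimators}\label{sec:asym}
For $v=(\vt_v,g_v)$ in $\HH=\mathbb R^q\times L^2[0,\tau]$, let $\Psi(v)=(\vt_v,\int_0^\cdot g_v)\in\mathbb R^q\times C[0,\tau]$. We use the norms
\[
\|v\|^2=|\vt_v|^2+\int g_v^2,\qquad\|v\|_\infty=|\vt_v|+\sup|g_v|,\qquad|v|_w=|\vt_v|+\sup_t\Big|\int_0^tg_v\Big| .
\]
Let $\dot\ell(v)$ be the score at $\eta_0$ in the direction $v$, and let $G(v,v')=E\dot\ell(v)\dot\ell(v')$. Denote the matrix of $G$ on $\VV$ by $\mb G$, and put $\A=\mb G+2\rho\mb R$. Give $\VV$ the inner product $\langle v,v'\rangle_\rho=v^\top\A v'$. Let $\Pi$ be the corresponding projection on the cone $\mathcal C$ of vectors with non-negative spline coefficients.

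Let $s_u$ be the Greville point of $\psi_u$, or the midpoint of its bin if $k=1$. We approximate $\eta_0$ by $\eta_n=(\vt_0,\sum_uh_0(s_u)\psi_u)\in\mathcal C$. The first theorem gives rates of convergence and reduces the whole estimator to a Gaussian problem.

\begin{theorem}\label{th1}
Under Assumptions A1--A4 of the Supplementary Materials and (\ref{rates}), the following hold.
\begin{enumerate}
\item $\|\he-\eta_n\|_\rho=O_p(\sigma)$ and $\|\he-\eta_0\|_\infty=O_p(\sigma\sqrt{\log n}+m^{-\min(k,2)})$.
\item On an enlarged probability space there is a vector $Y\sim N(\A^{-1}\mb G\eta_n,\ n^{-1}\A^{-1}\mb G\A^{-1})$ such that $\|\he-\Pi Y\|_\rho=o_p(n^{-1/2})$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Section \ref{S:th1}.

\medskip
Let $\mathcal L$ consist of the coordinates of $\vt_v$ and the functionals $L_t(v)=\int_0^tg_v$. Each $L\in\mathcal L$ has a unique representer $v_L\in\HH$ with $G(v_L,\cdot)=L$. Let $\mathbb W$ be the centred Gaussian element of $\mathbb R^q\times C[0,\tau]$ with covariances $G(v_L,v_{L'})$. The covariance matrix $\Sigma$ of its first component is the inverse of the efficient information for $\vt$. The feasible directions at $\eta_0$ form a convex cone with dense linear span. Hence $\mathbb W$ is the efficient limit for regular estimators even when $h_0\ge0$ is known \citep[Theorem 25.20]{vdV98}.

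The baseline parts of the representers of the $q$ coordinates form a continuous function $\mb g:[0,\tau]\to\mathbb R^q$. It describes how a multiplier at time $t$ moves the regression coefficients. Define
\[
\mathcal Z=\{t:h_0(t)=0\},\qquad\mu(y)=\operatorname{Leb}\{t\in[0,\tau]:h_0(t)\le y\},\qquad r_n=\sqrt d\,\mu(\sigma),
\]
and let $b_n=E(\Pi Y-Y)$, which is a non-random element of $\VV$. The next theorem is our main result.

\begin{theorem}\label{th2}
In addition to the conditions of Theorem \ref{th1}, suppose that $\mu(2y)\le C_0\mu(y)$ for some $C_0$ and all small $y>0$.
\begin{enumerate}
\item The sequence $\sqrt n\,\Psi(\he-\eta_0-b_n)$ is bounded in probability. If $\mu(0)=0$, it converges in distribution to $\mathbb W$.
\item There are constants $c,C>0$ such that $c\,r_n-o(1)\le\sqrt n\,|b_n|_w\le C\,r_n+o(1)$.
\item The sequence $\sqrt n\,\Psi(\he-\eta_0)$ is bounded in probability if and only if $r_n=O(1)$. It converges in distribution to $\mathbb W$ if and only if $r_n\to0$.
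\item Suppose also that
\begin{equation}\label{nondeg}
0\text{ is not in the convex hull of }\{\mb g(t):t\in\mathcal Z\}.
\end{equation}
Then the bounds in part 2 hold for $\sqrt n\,|\vt_{b_n}|$. Moreover, $\sqrt n(\widehat\vt-\vt_0)$ is bounded in probability if and only if $r_n=O(1)$, and it converges to $N(0,\Sigma)$ if and only if $r_n\to0$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Section \ref{S:th2}.

\medskip
The doubling condition holds if $h_0$ is positive, if it has finitely many zeros of polynomial order, or if $\mu(0)>0$. Condition (\ref{nondeg}) rules out cancellation in the regression coefficients, and Proposition \ref{pr2} gives a sufficient condition for it.

For indicator bases the bias has an explicit leading term. Let $a(t)=E\{I(t)\pi S(t)/h(t)\}$, extended to $0$ and $\tau$ by continuity. For a standard normal variable $N_0$, put
\[
C_\kappa=\frac\kappa{\kappa+1}\,E\{(N_0^+)^{1+1/\kappa}\}.
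\]

\begin{theorem}\label{th3}
In addition to the conditions of Theorem \ref{th1}, suppose that $k=1$, the bins are equal and $\rho m^4\to0$. Let $\mathcal Z=\{t_0\}$ and $\mu(y)\sim\mu_0y^{1/\kappa}$ as $y\downarrow0$, with $\mu_0>0$ and $1\le\kappa<\infty$.
\begin{enumerate}
\item The bias of the regression coefficients is
\[
\vt_{b_n}=C_\kappa\,\mu_0\,a(t_0)\Big\{\frac m{n\tau a(t_0)}\Big\}^{\frac{\kappa+1}{2\kappa}}\{\mb g(t_0)+o(1)\}+o(n^{-1/2}).
\]
\item If $m^{\kappa+1}/n\to\varrho\in[0,\infty)$, then $\sqrt n(\widehat\vt-\vt_0)$ converges in distribution to
\[
N\Big(C_\kappa\,\mu_0\{\varrho\,a(t_0)^{\kappa-1}\tau^{-\kappa-1}\}^{\frac1{2\kappa}}\,\mb g(t_0),\ \Sigma\Big).
\]
\end{enumerate}
\end{theorem}
\noindent The proof is in Section \ref{S:th3}.

\medskip
The last theorem concerns the corrected estimator (\ref{corr}) and the estimation of variances. Its first two parts need no condition on the zeros of $h_0$. Linear functionals on $\VV$ are identified with vectors.

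\begin{theorem}\label{th4}
Under the conditions of Theorem \ref{th1}, the following hold for all $L,L'\in\mathcal L$.
\begin{enumerate}
\item $\sqrt n\,L(\te-\eta_0)=n^{-1/2}\sum_i\dot\ell_i(v_L)+o_p(1)$, and $\sqrt n\,\Psi(\te-\eta_0)$ converges in distribution to $\mathbb W$.
\item $L^\top\widehat\A^{-1}L'\to G(v_L,v_{L'})$ in probability.
\item Let the columns of $\mb U$ be a basis of the null space of the constraints active at $\he$. If $\mu(0)=0$, then $L^\top\mb U(\mb U^\top\widehat\A\mb U)^{-1}\mb U^\top L\to G(v_L,v_L)$ in probability.
\end{enumerate}
\end{theorem}
\noindent The proof is in Section \ref{S:th4}.

\medskip
Part 3 concerns the adjusted variance of \citet{LiMa24}. When $\mu(0)=0$, their Wald intervals have the right width, but they may have the wrong centre. If also (\ref{nondeg}) holds and $r_n\to\infty$, the coverage for some linear combination of the regression coefficients tends to zero under the conditions of Theorem \ref{th2}; see (\ref{sep}). Intervals centred at $\widetilde\vt$ have the nominal asymptotic coverage on both sides of the threshold.

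\section{Results for particular designs}\label{sec:res}
\subsection{The threshold}
If $h_0(t)\asymp|t-t_0|^\kappa$ near its only zero, then $r_n\asymp(d^{\kappa+1}/n)^{1/(2\kappa)}$. Table \ref{tab} lists the consequences of Theorem \ref{th2}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Baseline hazard & Order of the bias, up to $o(n^{-1/2})$ & $\Psi(\he)$ is efficient\\
\hline
positive & $0$ & always\\
linear zero at an endpoint & $d/n$ & always\\
quadratic zero & $(d/n)^{3/4}$ & if and only if $d=o(n^{1/3})$\\
zero of order $\kappa$ & $(d/n)^{(\kappa+1)/(2\kappa)}$ & if and only if $d=o(n^{1/(\kappa+1)})$\\
zero on an interval & $(d/n)^{1/2}$ & never\\
\hline
\end{tabular}
\caption{Effect of the constraints in the range (\ref{rates}). In the last row $\Psi(\he)$ is never root-$n$ consistent. The corrected estimator is efficient in every row.}\label{tab}
\end{table}

The baseline hazard $3t^2$, with $m\sim n^{1/3}$ equal bins and a negligible penalty, lies exactly at the threshold. Here $\kappa=2$ and $\mu_0=3^{-1/2}$. Theorem \ref{th3} gives $\sqrt n(\widehat\vt-\vt_0)$ the asymptotic mean $C_2\mu_0\,a(0)^{1/4}\tau^{-3/4}\mb g(0)$, where $C_2\mu_0\approx0.166$.

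In Table 2 of \citet{LiMa24}, the ratio of bias to Monte Carlo standard deviation for the coefficient $\alpha_2$ stays between $0.6$ and $0.9$ as $n$ goes from $200$ to $1000$. This is compatible with our results. It is not a test of them, because that study chooses the knots and $\omega$ from the data and uses a different censoring scheme.

\subsection{Checking the conditions}
Assumption A3 is an identifiability condition. It holds for covariates of the kind simulated by \citet{LiMa24}.

\begin{proposition}\label{pr1}
Assume A1, and let $\mb x(t)=(\mb w,1\{t>t^*\})$, where the last covariate has a non-zero true coefficient. Suppose that $t^*>0$ has no atoms, is independent of $(\mb w,\mb z)$ and satisfies $P(t^*<\tau)>0$. If $\operatorname{cov}(\mb w)$ and $E\mb z\mb z^\top$ are non-singular, then A3 holds.
\end{proposition}

Condition (\ref{nondeg}) holds whenever the incidence model has an intercept and interval censoring is light on $\mathcal Z$. With an intercept it therefore always holds for right-censored data.

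\begin{proposition}\label{pr2}
Assume A1--A3, and let $\mb z$ contain an intercept. There is $\ve_0>0$, depending only on $\tau$ and the bounds in A1--A2, such that (\ref{nondeg}) holds if $P(\delta^I=1,\ t^L\le t\le t^R)\le\ve_0$ for all $t\in\mathcal Z$.
\end{proposition}
\noindent Both proofs are in Section \ref{S:pr}.

\section{Conclusion}\label{sec:conc}
With a growing basis, the non-negativity constraints push the fitted baseline hazard upwards wherever the true one lies within the noise level of zero. The resulting bias has order $\sigma\mu(\sigma)$, and this quantity decides whether the MPL estimator is efficient, root-$n$ consistent but biased, or not root-$n$ consistent. The multipliers returned by the fitting algorithm suffice to remove the bias.

Our results assume non-random knots and smoothing parameters, a positive proportion of exact event times, and individual hazards bounded away from zero. They do not cover selection of $\omega$ by marginal likelihood. Nor do they cover individual hazards that touch zero, where the information can be infinite.

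\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Assumptions and tools}
The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $n$ is taken large. We write $P$ and $\Pn$ for the true and empirical means, and $x^\pm=\max(\pm x,0)$. For $v\in\VV$, $v_u$ is the $u$th spline coefficient. Its divided differences are
\[
Dv_u=\frac{v_{u+1}-v_u}{s_{u+1}-s_u},\qquad D^2v_u=\frac{Dv_{u+1}-Dv_u}{s_{u+2}-s_u},
\]
and terms with indices out of range are omitted. Let $\mathcal P=\Theta\times\{g:0\le g\le\bar\theta\}$ and $F_\eta=\pi_\eta(1-S_\eta)$.

\begin{description}
\item[A1.] The subjects are independent and identically distributed, with bounded covariates. The point $\vt_0$ is interior to $\Theta$. The function $h_0$ has a Lipschitz derivative, and $0\le h_0<\bar\theta$. Almost surely $h(t)\ge c$ for all $t$.
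\item[A2.] Given the covariates, the visits and the monitoring are independent of the cure status and the event time. Unmonitored cells have length at least $c$, and the visit times have no atoms in $(0,\tau)$. For $s,t\in(0,\tau)$,
\[
E\{I(t)\mid\mb x,\mb z\}\ge c,\qquad E|I(t)-I(s)|+E|\mb x(t)-\mb x(s)|\le C|t-s| .
\]
\item[A3.] If $\eta\in\mathcal P$ and $F_\eta=F$ on $[0,\tau]$ almost surely, then $\eta=\eta_0$. If $v\in\HH$ and $\partial_sF_{\eta_0+sv}|_{s=0}=0$ on $[0,\tau]$ almost surely, then $v=0$.
\item[A4.] The knots are non-random, with multiplicity $k$ at $0$ and $\tau$, simple interior knots, and spacings between $c/m$ and $C/m$. The penalty is $J(v)=m^{-1}(D^2v)^\top\mb Q(D^2v)$, where $\mb Q$ is symmetric, has bounded bandwidth and has eigenvalues in $[c,C]$.
\end{description}

We use the following standard facts about B-splines \citep{deBoor01}. They sum to one, $s_{u+1}-s_u\asymp1/m$, $\int g_v^2\asymp m^{-1}\sum v_u^2$, and $\sup|g_v|\asymp\max|v_u|$. For $k\ge3$, $g_v''$ is a spline whose coefficients are the $D^2v_u$ times factors of order one, so both penalties of Section \ref{sec:model} satisfy A4. If $\varphi$ has a Lipschitz derivative, then $\mathcal S\varphi=\sum\varphi(s_u)\psi_u$ satisfies $\sup|\mathcal S\varphi-\varphi|\le C_\varphi m^{-\min(k,2)}$ and $\max|D^2\mathcal S\varphi|\le C_\varphi$.

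We also use four probability inequalities.
\begin{description}
\item[T1] \citep[Theorem 1.6]{Tropp12}. Let $X_i$ be independent centred $n_1\times n_2$ matrices of norm at most $b$. Suppose that $\sum EX_iX_i^\top$ and $\sum EX_i^\top X_i$ have norm at most $s^2$. Then $P(\|\sum X_i\|\ge x)\le(n_1+n_2)\exp\{-x^2/(2s^2+2bx/3)\}$.
\item[T2] \citep{Maurer16}. For $1$-Lipschitz real functions $\phi_i$, vector-valued maps $\xi_i$ and independent random signs, $E\sup_v\sum_i\epsilon_i\phi_i(\xi_i(v))\le\sqrt2\,E\sup_v\sum_{i,j}\epsilon_{ij}\xi_{ij}(v)$.
\item[T3] \citep[Theorem 1]{EMZ20}. Let $X_i\in\mathbb R^j$ be independent, identically distributed and centred, with $|X_i|\le b$. The squared quadratic Wasserstein distance between $n^{-1/2}\sum X_i$ and $N(0,\operatorname{cov}X_1)$ is at most $b^2j(32+2\log_2n)/n$.
\item[T4] \citep[Theorems 3.20 and 5.6]{BLM13}. Let $N$ be a standard normal vector and let $\phi$ be $b$-Lipschitz. Then $\var\phi(N)\le E|\nabla\phi(N)|^2$ and $P(|\phi(N)-E\phi(N)|>x)\le2e^{-x^2/(2b^2)}$.
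\end{description}

We identify a function $g$ with $(0,g)\in\HH$, and write $J(v,v')=v^\top\mb Rv'$. The dual norm of a functional $r$ on $\VV$ is $\|r\|_*=\|\A^{-1}r\|_\rho$. Put $\epsilon_n=\sigma\sqrt{\log n}+1/m$. We have $\sqrt\rho\le d^{-2}$, and (\ref{rates}) gives
\begin{equation}\label{small}
d^{-2}=o(\sigma),\qquad\epsilon_n^2=o(n^{-1/2}),\qquad\sqrt d\,\epsilon_n\to0 .
\end{equation}

\section{Preliminary estimates}
Let $\|f\|_E^2=E\int_0^\tau f^2$, and let $\|\varphi\|_{BV}$ be the sum of the supremum norm and the total variation. Integration by parts gives $|\int\varphi g|\le\|\varphi\|_{BV}|g|_w$.

\begin{lemma}\label{l:info}
\begin{enumerate}
\item[(a)] $G(v,v)\asymp\|v\|^2$ on $\HH$.
\item[(b)] The function $a$ is Lipschitz and bounded away from zero, and $G(v,g)=\int(ag_v+Kv)g$. Here $Kv$ is a continuous function with $\|Kv\|_{BV}\le C|v|_w$.
\item[(c)] $\|f_\eta-f\|_E\ge c\|\eta-\eta_0\|$ for $\eta\in\mathcal P$.
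\item[(d)] $|\eta_n-\eta_0|_w\le Cm^{-2}$, and $|G(\eta_n-\eta_0,v)|\le Cm^{-2}\|v\|$ for $v\in\VV$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the covariates and the schedule, put Lebesgue measure on the monitored cells, and unit mass on each other cell and on the right-censored outcome. Averaging over covariates and schedules gives a finite measure $\nu$. By telescoping, $\int p_\eta\dd\nu=1$ for every $\eta$, even if $h_\eta$ takes negative values. By A1--A2, $c\le p\le C$. Differentiating in bounded directions, and extending by continuity, gives $P\dot\ell=0$ and $G=-P\ddot\ell$. Now
\begin{align*}
\ell_\eta={}&-\log(1+e^{\zeta_\eta})+(1-\delta^R)\{\zeta_\eta-H_\eta(t^L)\}+\delta\log h_\eta(t^L)\\
&+\delta^I\log\{1-e^{H_\eta(t^L)-H_\eta(t^R)}\}+\delta^R\log\{1+e^{\zeta_\eta-H_\eta(t^L)}\}.
\end{align*}
Hence there are random weights $w_I,w_R\in[c,C]$ such that
\begin{equation}\label{Gform}
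G(v,v)=E\Big[\pi(1-\pi)\zeta_v^2+\delta\frac{h_v(t^L)^2}{h(t^L)^2}+\delta^Iw_I\{H_v(t^R)-H_v(t^L)\}^2-\delta^Rw_R\{\zeta_v-H_v(t^L)\}^2\Big].
\end{equation}
This gives the upper bound in (a). It also gives the formula in (b), with
\begin{align}
Kv(t)={}&E\{I(t)\pi S(t)\mb x(t)^\top\beta_v/h(t)\}+E[\delta^Iw_I\{H_v(t^R)-H_v(t^L)\};\,t^L<t\le t^R]\nonumber\\
&+E[\delta^Rw_R\{\zeta_v-H_v(t^L)\};\,t\le t^L]\label{K}
\end{align}
on $(0,\tau)$, extended to the endpoints by limits. Since $|H_v|+|\zeta_v|\le C|v|_w$, the rest of (b) follows from A2.

The derivative of $f_\eta$ at $\eta_0$ is $\dot f(v)=\pi S[h_v+h\{(1-\pi)\zeta_v-H_v\}]$. Therefore $\|v\|\le C(\|\dot f(v)\|_E+|v|_w)$. Suppose that $\|v_j\|=1$ and $\|\dot f(v_j)\|_E\to0$. Every weak limit point $v$ has $\dot f(v)=0$, so it is zero by A3. Weak convergence implies convergence in $|\cdot|_w$, and this gives the contradiction $\|v_j\|\to0$. Thus $\|\dot f(v)\|_E\ge c\|v\|$. Since $G(v,v)\ge E\int I\dot f(v)^2/f\ge c\|\dot f(v)\|_E^2$, (a) follows.

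If (c) fails, there are $\eta_j=\eta_0+v_j\in\mathcal P$ with $\|f_{\eta_j}-f\|_E=o(\|v_j\|)$. The set $\mathcal P$ is weakly compact, and every weak limit point $\eta$ has $F_\eta=F$. Hence $|v_j|_w\to0$ by A3. Expanding the product $f_\eta=(\pi_\eta S_\eta)h_\eta$ gives $\|f_{\eta_j}-f-\dot f(v_j)\|_E\le C|v_j|_w\|v_j\|$. This contradicts the lower bound on $\dot f$.

Part (d) is immediate for $k\ge2$. For $k=1$, let $e=\mathcal Sh_0-h_0$. The midpoint rule shows that $\int e\psi_u$ and $\int ae\psi_u$ are $O(m^{-3})$. So $|e|_w\le Cm^{-2}$ and $|\int ag_ve|\le Cm^{-2}\|v\|$. Finally, $|\int eKv|\le C|e|_w|v|_w$.
\end{proof}

We next localize at the scale $1/d$. Split $\{1,\dots,m\}$ into consecutive blocks $B_1,B_2,\dots$, each with between $l$ and $2l$ indices, where $l=l_0\lceil m/d\rceil$. The fixed integer $l_0$ exceeds $k+6$ plus the bandwidth of $\mb Q$. The number of blocks is of order $d$. Define
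\[
\|v\|_B^2=m^{-1}\sum_{u\in B}\{v_u^2+d^{-4}(D^2v_u)^2\}.
\]
Every run of consecutive blocks has a \emph{cutoff} $\chi$, obtained by sampling a smooth function at the $s_u$. It equals $1$ on the run, vanishes outside the run and its neighbouring blocks, and satisfies $0\le\chi\le1$, $|D\chi|\le Cd$ and $|D^2\chi|\le Cd^2$. We write $\chi v$ for the spline with coefficients $\chi_uv_u$.

\begin{lemma}\label{l:loc}
For $v\in\VV$, every block $B$ and every cutoff $\chi$,
\[
\|v\|_\rho^2\asymp|\vt_v|^2+\sum_B\|v\|_B^2,\qquad\max_{u\in B}(|v_u|+d^{-1}|Dv_u|)\le C\sqrt d\,\|v\|_B,\qquad\|\chi v\|_B\le C\|v\|_B .
\]
In particular $\|v\|_\infty\le C\sqrt d\,\|v\|_\rho$, and the cutoff $\chi_B$ of one block has $\|\chi_B\|_\rho^2\le C/d$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma \ref{l:info}(a) and A4 if $d=\rho^{-1/4}$. If $d=m$, use also $\rho\le m^{-4}$ and $|D^2v_u|\le Cm^2(|v_u|+|v_{u+1}|+|v_{u+2}|)$.

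The oscillation of $Dv$ on $B$ is at most $Cm^{-1}\sum_B|D^2v_u|\le Cd^{3/2}\|v\|_B$. The first and last thirds of $B$ each contain an index with $|v_u|\le C\sqrt d\|v\|_B$. The slope between these two points is an average of values of $Dv$, and its size is at most $Cd^{3/2}\|v\|_B$. This bounds $Dv$, and then $v$, on $B$.

The third claim follows from the second and $D^2(\chi v)_u=v_uD^2\chi_u+Dv_uD\chi_{u+1}+\chi_{u+2}D^2v_u$.
\end{proof}

Call a functional $r$ on $\VV$ \emph{$\ve$-regular} if $\|r\|_*\le\ve$ and, for each $j$, $|r(g)|\le\ve\sqrt{j/d}\,\|g\|_\rho$ for all splines $g$ with coefficients supported in $j$ consecutive blocks. The Cauchy--Schwarz inequality and Lemma \ref{l:info}(b) give three examples:
\begin{equation}\label{reg}
\begin{gathered}
L\in\mathcal L\text{ is $C$-regular},\qquad G(w,\cdot)\text{ is $C\|w\|_\infty$-regular},\\
\rho J(w,\cdot)\text{ is $Cd^{-2}\max|D^2w|$-regular}.
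\end{gathered}
\end{equation}
The next lemma holds with or without the constraints. Its proof adapts the hole-filling argument of elliptic regularity theory \citep{Widman71}.

\begin{lemma}\label{l:max}
Let $r$ be $\ve$-regular. If $v=\A^{-1}r$ or $v=\Pi(\eta_n+\A^{-1}r)-\eta_n$, then $\|v\|_\infty\le C\ve$.
\end{lemma}
\begin{proof}
In both cases $\|v\|_\rho\le\ve$, because $\Pi$ is non-expansive and fixes $\eta_n$. Also $\langle v,\chi v\rangle_\rho\le r(\chi v)$ for every cutoff $\chi$. In the first case this is an equality. In the second it is the variational inequality for the projection, tested at $\eta_n+v-\chi v\in\mathcal C$.

Fix $i$, and let $E_j=\sum_{|i'-i|\le j}\|v\|_{B_{i'}}^2$. Let $\chi$ be the cutoff of the blocks with $|i'-i|\le j+2$, so that $\|\chi v\|_\rho^2\le CE_{j+4}$. Put $\mathcal A(g,g')=\int agg'+2\rho J(g,g')$. Since $\sup|Kv|\le C\ve$, regularity gives
\[
\mathcal A(g_v,\chi v)\le r(\chi v)-\int(Kv)(\chi v)\le C\ve\sqrt{(j+1)/d}\;E_{j+4}^{1/2}.
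\]
We have $\mathcal A(\chi v,\chi v)\ge cE_j$. The form $\mathcal A$ is banded, so $\mathcal A(g_v-\chi v,\chi v)$ involves only blocks with $j<|i'-i|\le j+4$. By Lemma \ref{l:loc}, its size is at most $C(E_{j+4}-E_j)$. Young's inequality now gives
\[
cE_j\le C(E_{j+4}-E_j)+\tfrac c2E_{j+4}+C\ve^2(j+1)/d .
\]
Thus $E_j\le\alpha E_{j+4}+C\ve^2(j+1)/d$ with a constant $\alpha<1$. The sequence $E_j$ is bounded, so iteration yields $E_0\le C\ve^2/d$. Apply Lemma \ref{l:loc} to $B_i$.
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{S:th1}
The likelihood depends on $\eta$ only through the linear map
\[
\xi(\eta)=(\delta h_\eta(t^L),\,H_\eta(t^L),\,H_\eta(t^R),\,\zeta_\eta).
\]
It satisfies $|\xi(v)|\le C\|v\|_\infty$ and $P|\xi(v)|^2\le C\|v\|^2$. On $\VV$ we also have $|\xi(v)|\le C\sqrt d\|v\|_\rho$. By A1--A2 there is $c_0>0$ such that, for $\|\eta-\eta_0\|_\infty\le c_0$, the first three derivatives of $\ell_\eta$ with respect to $\xi$ are bounded.

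\begin{lemma}\label{l:emp}
\begin{enumerate}
\item[(a)] $E\|\Pn\dot\ell\|_*^2\le C\sigma^2$, and $\Pn\dot\ell$ is $C\sigma\sqrt{\log n}$-regular with probability tending to one.
\item[(b)] Uniformly over $\|\eta-\eta_0\|_\infty\le c_0$ and $v,v'\in\VV$,
\[
|\Pn\ddot\ell_\eta(v,v')+G(v,v')|\le O_p(1)\,(\sigma\sqrt{\log n}+\|\eta-\eta_0\|_\infty)\|v\|_\rho\|v'\|_\rho .
\]
\item[(c)] $\|\Pn(\dot\ell_{\eta_n}-\dot\ell)\|_*=o_p(n^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The score is centred and $\|\dot\ell\|_*\le C\sqrt d$, which gives the moment bound. Restrict it to the splines supported in a run of $j$ blocks. Its dual norm is then at most $C$, unless an exact event falls in the support of these splines. That event has probability at most $Cj/d$, so the restricted norm has second moment at most $Cj$. By T1, the restriction of $\Pn\dot\ell$ has norm at most $C\sqrt{j\log n/n}$ with probability at least $1-n^{-3}$. Take a union bound over the $O(d^2)$ runs, and apply T1 once more on the whole of $\VV$.

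(b) Let $\Xi$ be the matrix of $\xi$ in an orthonormal basis for $\langle\cdot,\cdot\rangle_\rho$. The Hessian $\ddot\ell$ has matrix $X=\Xi^\top\Omega\,\Xi$ with $\Omega$ bounded. Hence $\|X\|\le Cd$ and $\|EX^2\|\le Cd\,\|E\Xi^\top\Xi\|\le Cd$. By T1, $\|(\Pn-P)X\|=O_p(\sigma\sqrt{\log n})$, and likewise $\|\Pn\Xi^\top\Xi\|=O_p(1)$. Replacing $\eta_0$ by $\eta$ changes $\Omega$ by at most $C\|\eta-\eta_0\|_\infty$.

(c) Recall that $\|\eta_n-\eta_0\|_\infty\le C/m$. The mean of the functional at $v$ is $-G(\eta_n-\eta_0,v)+O(m^{-2})\|v\|$, which is $O(m^{-2})\|v\|$ by Lemma \ref{l:info}(d). The centred part has expected squared dual norm at most $C\sigma^2/m^2$.
\end{proof}

\begin{lemma}\label{l:rate}
$\|\he-\eta_n\|_\rho=O_p(\sigma+1/m)$.
\end{lemma}
\begin{proof}
We use the averaged density of \citet{vdG00}, with an extra term because $h_\eta$ may be negative away from the constraint times. For $\eta\in\mathcal P$ and a constant $\Gamma$, let
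\[
\phi_\eta=\log\frac{p_\eta^++p}{2p}-\Gamma\delta\,h_\eta(t^L)^- .
\]
We have $\int p_\eta^+\dd\nu=1+\int p_\eta^-\dd\nu$. By (\ref{lik}) and A2, $\int p_\eta^-\dd\nu\le CE\int h_\eta^-\le CP\{\delta h_\eta(t^L)^-\}$. Use $\log(1+x)\le x-cx^2$ on $[-1/2,C]$, and take $\Gamma$ large. Since $p_\eta$ is bounded,
\begin{equation}\label{drift}
P\phi_\eta\le-c\int(p_\eta^+-p)^2\dd\nu-\int p_\eta^-\dd\nu\le-c\int(p_\eta-p)^2\dd\nu\le-c\|\eta-\eta_0\|^2 .
\end{equation}
The last step uses A2 and Lemma \ref{l:info}(c).

The function $\phi_\eta$ is Lipschitz in $\xi(\eta)$, and each component of $\xi$ has dual norm at most $C\sqrt d$. Let $Z(x)$ be the supremum of $|(\Pn-P)(\phi_\eta-\phi_{\eta_n})|$ over $\eta\in\mathcal P\cap\VV$ with $\|\eta-\eta_n\|_\rho\le x$. Symmetrization and T2 give $EZ(x)\le C\sigma x$.

The point $\eta_n$ is feasible, so $\Phi(\he)\ge\Phi(\eta_n)>-\infty$. In particular, $h_{\he}$ is positive at every exact event time. By concavity of the logarithm,
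\[
2\Pn\phi_{\he}\ge\Pn(\ell_{\he}-\ell)\ge\Pn(\ell_{\eta_n}-\ell)+\rho J(\he)-\rho J(\eta_n).
\]
Both $\Pn(\ell_{\eta_n}-\ell)$ and $(\Pn-P)\phi_{\eta_n}$ are $O_p(m^{-2}+n^{-1})$, by their means and variances. Also $\rho J(\eta_n)\le C\sigma^2$. With (\ref{drift}), this shows that $X=\|\he-\eta_n\|_\rho$ satisfies $cX^2\le Z(X)+O_p(\sigma^2+m^{-2})$. Apply Markov's inequality to $Z$ on the shells $2^j<X/(\sigma+1/m)\le2^{j+1}$. The bound for shell $j$ is $C2^{-j}$, and summing over large $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By Lemmas \ref{l:loc} and \ref{l:rate} and (\ref{small}), $\|\he-\eta_0\|_\infty=o_p(1)$. So, with probability tending to one, only the constraints $\theta_u\ge0$ can be active. Define
\[
\bar Y=\eta_n+\A^{-1}(\Pn\dot\ell-2\rho\mb R\eta_n),\qquad e=\Pn(\dot\ell_{\he}-\dot\ell)+\mb G(\he-\eta_n).
\]
Then
\begin{equation}\label{grad}
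n^{-1}\nabla\Phi(\he)=\A(\bar Y-\he)+e .
\end{equation}
The first-order condition on $\mathcal C$ says that $\he=\Pi(\bar Y+\A^{-1}e)$. Hence $\|\he-\Pi\bar Y\|_\rho\le\|e\|_*$. By Lemma \ref{l:emp}(a), (\ref{reg}) and Lemma \ref{l:max},
\begin{equation}\label{Ybar}
E\|\bar Y-\eta_n\|_\rho^2\le C\sigma^2,\qquad\|\Pi\bar Y-\eta_n\|_\infty=O_p(\sigma\sqrt{\log n}).
\end{equation}
On the segment from $\eta_n$ to $\he$ we therefore have $\|\eta-\eta_0\|_\infty\le O_p(\epsilon_n)+C\sqrt d\|e\|_*$. Integrate the Hessian along this segment. Lemma \ref{l:emp}(b,c) and Lemma \ref{l:rate} give
\[
\|e\|_*\le o_p(n^{-1/2})+O_p(\epsilon_n)(\epsilon_n+\sqrt d\,\|e\|_*).
\]
By (\ref{small}), $\|e\|_*=o_p(n^{-1/2})$. With (\ref{Ybar}), this proves part 1.

For part 2, put $X_i=\A^{-1/2}\dot\ell_i$. Then $|X_i|\le C\sqrt d$, and $\operatorname{cov}X_i=\A^{-1/2}\mb G\A^{-1/2}$ has eigenvalues at most one. We claim that its $j$th largest eigenvalue is at most $C(d/j)^4$. This is clear if $d=m$ or if $j$ is bounded. Otherwise let $l'=\lceil8m/j\rceil$, and consider the $v$ with $\vt_v=0$ and $v_u=v_{u+1}=0$ for all $u\equiv1\pmod{l'}$. They form a subspace of codimension less than $j$. Summing second differences twice gives $\|v\|^2\le C(l'/m)^4J(v)\le C(d/j)^4\|v\|_\rho^2$ on this subspace. The claim follows from the min-max principle.

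Apply T3 in the leading $\min(q+m,\lceil d^{4/3}\log n\rceil)$ eigendirections. The squared distance there is at most $Cd\min(m,d^{4/3})\log^2n/n\to0$. The other directions have total variance $O(\log^{-3}n)$. Hence $\bar Y$ can be coupled with a normal vector $Y$, with the same mean and covariance, so that
\begin{equation}\label{couple}
nE\|\bar Y-Y\|_\rho^2\to0 .
\end{equation}
Part 2 follows because $\Pi$ is non-expansive.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{S:th2}
We treat the functionals through their representers, as in \citet{Shen97}. Let $v_{L,n}=\A^{-1}L$ and $\mathcal U_y=\{u:h_0(s_u)\le y\}$.

\begin{lemma}\label{l:rep}
\begin{enumerate}
\item[(a)] Uniformly in $L\in\mathcal L$, $\|v_{L,n}\|_\infty\le C$ and $\|v_{L,n}-v_L\|^2+\rho J(v_{L,n})\le C/d$.
\item[(b)] If $L$ is a coordinate of $\vt$, then $g_{v_L}$ is continuous and $\max_u|(v_{L,n})_u-g_{v_L}(s_u)|\to0$.
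\item[(c)] $|EY-\eta_0|_w=o(n^{-1/2})$.
\item[(d)] Let $\mu(0)=0$, $L\in\mathcal L$ and $\ve>0$. There are $y>0$ and $w_n\in\VV$, with zero coefficients on $\mathcal U_y$, such that $\limsup\|v_{L,n}-w_n\|_\rho\le\ve$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first bound follows from (\ref{reg}) and Lemma \ref{l:max}. By Lemma \ref{l:info}(b), $ag_{v_L}+Kv_L$ equals $0$ for a coordinate and $1_{[0,t]}$ for $L_t$. So $\|g_{v_L}\|_{BV}\le C$, and $g_{v_L}$ is continuous in the first case.

The vector $v_{L,n}$ minimizes $G(v-v_L,v-v_L)+2\rho J(v)$ over $\VV$. To build a competitor, extend $g_{v_L}$ by constants, mollify it at scale $1/d$ and apply $\mathcal S$. Let $T(t)$ be the variation of $g_{v_L}$ on $[t-C/d,t+C/d]$. The error of the competitor at $t$ is at most $T(t)$, and its second divided difference at $u$ is at most $Cd^2T(s_u)$. Both $\int T^2$ and $m^{-1}\sum T(s_u)^2$ are $O(1/d)$, which proves (a).

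(b) Choose a smooth $\varphi$ with $\sup|\varphi-g_{v_L}|\le\ve$, and let $w_n=(\vt_{v_L},\mathcal S\varphi)$. Then $\A(v_{L,n}-w_n)=G(v_L-w_n,\cdot)-2\rho J(w_n,\cdot)$. This functional is $(C\ve+o(1))$-regular, so Lemma \ref{l:max} applies.

(c) By (a), $|L(EY-\eta_n)|=2\rho|J(\eta_n,v_{L,n})|\le Cd^{-5/2}=o(n^{-1/2})$ uniformly in $L$. Now use Lemma \ref{l:info}(d).

(d) The open set $\{h_0>0\}$ has full measure. So $g_{v_L}$ can be approximated in $L^2$ by a smooth $\varphi$ with compact support in this set. Take $w_n=(\vt_{v_L},\mathcal S\varphi)$ and use (a).
\end{proof}

Let $\lambda=\A(\Pi Y-Y)$ be the vector of multipliers in the Gaussian problem. Its $\vt$-part is zero, $\lambda_u\ge0$, and $\lambda_u(\Pi Y)_u=0$. Write $Y=EY+n^{-1/2}\A^{-1}\mb G^{1/2}N$ with $N$ standard normal. The map $N\mapsto\sqrt nY$ is $1$-Lipschitz into $\|\cdot\|_\rho$.

Fix $y>0$, and let $\mathcal O_y$ be the event $\|Y-\eta_n\|_\rho<c_1y/\sqrt d$. If $c_1$ is small, Lemma \ref{l:loc} shows that $(\Pi Y)_u>0$ for $u\notin\mathcal U_y$ on this event. Since $\sigma=o(d^{-1/2})$, (\ref{Ybar}) and T4 give
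\begin{equation}\label{supp}
\lambda\text{ is supported in $\mathcal U_y$ on }\mathcal O_y,\qquad P(\mathcal O_y^c)\le2\exp(-cy^2n/d).
\end{equation}

\begin{lemma}\label{l:fluct}
\begin{enumerate}
\item[(a)] $E|\Pi Y-E\Pi Y|_w^4\le Cn^{-2}$.
\item[(b)] $\sqrt nL(\bar Y-\eta_0)=\sqrt n\,\Pn\dot\ell(v_L)+o_p(1)$, and $\sqrt n\,\Psi(Y-\eta_0)$ converges in distribution to $\mathbb W$.
\item[(c)] If $\mu(0)=0$, then $|\Pi Y-Y-b_n|_w=o_p(n^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T$ be any of the non-expansive maps $\mathrm{id}$, $\Pi$ and $\Pi-\mathrm{id}$. Put $X(t)=\sqrt nL_t(TY-ETY)$. Since $\|L_t-L_s\|_*^2\le C|t-s|$, T4 gives $E|X(t)-X(s)|^4\le C|t-s|^2$. By Kolmogorov's criterion, $X$ is tight in $C[0,\tau]$ and $E\sup|X|^4\le C$. The coordinates of $\vt$ are covered by T4 directly. This proves (a), and reduces (b) and (c) to finitely many functionals.

For (b), note that $L(\bar Y-EY)=\Pn\dot\ell(v_{L,n})$. Use Lemma \ref{l:rep}(a,c), the central limit theorem and (\ref{couple}).

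For (c), take $y$ and $w_n$ from Lemma \ref{l:rep}(d). On the open event $\mathcal O_y$ we have $w_n^\top\lambda=0$, and so $L(\Pi Y-Y)=\langle v_{L,n}-w_n,\Pi Y-Y\rangle_\rho$. The gradient of $\sqrt nL(\Pi Y-Y)$ with respect to $N$ thus has norm at most $\ve+o(1)$ on $\mathcal O_y$, and at most $C$ elsewhere. By T4 and (\ref{supp}), its variance has upper limit at most $\ve^2$, and $\ve$ is arbitrary.
\end{proof}

It remains to find the size of $b_n$. Put $\Lambda_n=\sum_uE\lambda_u$.

\begin{lemma}\label{l:mass}
We have $|b_n|_w\asymp\Lambda_n$. Under the doubling condition,
\[
c\,\sigma\mu(\sigma)-C\sigma/d\le\Lambda_n\le C\sigma\mu(\sigma)+C\sigma/d .
\]
\end{lemma}
\begin{proof}
Let $\mb 1$ be the constant function one, for which $J(\mb 1,\cdot)=0$. By Lemma \ref{l:info}(b),
\[
\Lambda_n=\langle b_n,\mb 1\rangle_\rho=\int(ag_{b_n}+Kb_n)\le C|b_n|_w .
\]
Conversely,
\begin{equation}\label{Lb}
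L(b_n)=\sum_u(v_{L,n})_uE\lambda_u ,
\end{equation}
so $|b_n|_w\le C\Lambda_n$ by Lemma \ref{l:rep}(a).

To estimate $\Lambda_n$, we move the constraint to the level $s$. Define
\[
V(s)=\tfrac12E\operatorname{dist}_\rho^2(Y-s\mb 1,\mathcal C).
\]
This function is convex, and $V'(0)=E\langle\Pi Y-Y,\mb 1\rangle_\rho=\Lambda_n$. Hence, for every $\Gamma>0$,
\begin{equation}\label{convex}
\frac{V(0)-V(-\Gamma\sigma)}{\Gamma\sigma}\le\Lambda_n\le\frac{V(\sigma)}\sigma .
\end{equation}
Since $h_0\ge0$ has a Lipschitz derivative, we also have
\begin{equation}\label{reflect}
h_0(t+s)\le2h_0(t)+Cs^2\qquad\text{whenever }t\pm s\in[0,\tau].
\end{equation}

\emph{An upper bound for $V(s)$.} Let $\Delta_B=\max_{u\in B}|Y_u-h_0(s_u)|$ and $y_B=\min_{u\in B}h_0(s_u)$. By (\ref{reg}) and Lemma \ref{l:max}, $|EY_u-h_0(s_u)|\le Cd^{-2}\le\sigma$. By Lemma \ref{l:loc}, $\var Y_u\le C\sigma^2$ and $\var DY_u\le Cd^2\sigma^2$. With $Y^c=Y-EY$ and $u_0\in B$,
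\[
\Delta_B\le\sigma+|Y^c_{u_0}|+\sum_{u\in B}(s_{u+1}-s_u)|DY^c_u| .
\]
The triangle inequality for the sub-Gaussian norm gives $Ee^{\Delta_B/\sigma}\le C$.

Adding $\sum_B(s+\Delta_B-y_B)^+\chi_B$ to $Y-s\mb 1$ gives a point of $\mathcal C$. The cutoffs have bounded overlap, and $(x^+)^2\le e^x$. Therefore
\[
V(s)\le\frac Cd\sum_BE\{(s+\Delta_B-y_B)^+\}^2\le C\sigma^2e^{s/\sigma}\,\frac1d\sum_Be^{-y_B/\sigma}.
\]
Apart from $O(1)$ blocks near the endpoints, (\ref{reflect}) gives $y_B\ge h_0(t)/2-\sigma$ for all $t$ in the interval spanned by the points $s_u$, $u\in B$. These intervals are disjoint and have length of order $1/d$. Splitting at the levels $2^j\sigma$ and using the doubling condition gives $\int e^{-h_0/(2\sigma)}\le C\mu(\sigma)+Ce^{-c/\sigma}$. Hence
\begin{equation}\label{Vup}
V(s)\le C\sigma^2e^{s/\sigma}\{\mu(\sigma)+1/d\}\qquad\text{for all real }s .
\end{equation}

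\emph{A lower bound for $V(0)$.} Fix $u$, and let $w$ represent the functional $v\mapsto v_u$ in $\langle\cdot,\cdot\rangle_\rho$. Then $w_u=\|w\|_\rho^2=\sup_vv_u^2/\|v\|_\rho^2\asymp d$, by Lemma \ref{l:loc} and the choice $v=\chi_B$. The same lemma gives $\max|Dw|\le Cd^2$. So at least $cm/d$ coefficients of $w$ exceed $cd$, and
\[
\var Y_u=n^{-1}G(w,w)\ge c\sigma^2 .
\]
It follows that $E(Y_u^-)^2\ge c\sigma^2$ whenever $h_0(s_u)\le3\sigma$. By (\ref{reflect}), the $s_u$ nearest to $t$ has this property if $h_0(t)\le\sigma$ and $t$ is at least $C/m$ from the endpoints. So there are at least $cm\mu(\sigma)-C$ such indices, and
\begin{equation}\label{Vlow}
V(0)\ge\frac cm\sum_uE(Y_u^-)^2\ge c\sigma^2\mu(\sigma)-C\sigma^2/d .
\end{equation}
Insert (\ref{Vup}) and (\ref{Vlow}) in (\ref{convex}), with $\Gamma$ a large constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By Theorem \ref{th1}, we may replace $\he$ by $\Pi Y$. We have
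\[
\Pi Y-\eta_0-b_n=(\Pi Y-E\Pi Y)+(EY-\eta_0)=(Y-\eta_0)+(\Pi Y-Y-b_n).
\]
So part 1 follows from Lemmas \ref{l:rep}(c) and \ref{l:fluct}. Part 2 is Lemma \ref{l:mass}, because $\sqrt n\,\sigma/d\to0$.

Parts 1 and 2 give the first equivalence in part 3. For the second, note that either side implies $r_n=O(1)$, and hence $\mu(0)=0$. The centred sequence then converges to $\mathbb W$. The uncentred one has the same limit if and only if $\sqrt n\,\Psi(b_n)\to0$. Indeed, tightness of both sequences makes these shifts relatively compact, and no non-zero shift preserves the law of $\mathbb W$. Now use part 2.

For part 4, note that $\sum_u\lambda_u=\langle\Pi Y-Y,\mb 1\rangle_\rho\le C\|Y-\eta_n\|_\rho$. By (\ref{supp}), $\sum_{u\notin\mathcal U_y}E\lambda_u=o(n^{-1/2})$ for every $y>0$. So (\ref{Lb}) and Lemma \ref{l:rep}(b) give
\begin{equation}\label{dir}
\vt_{b_n}=\sum_{u\in\mathcal U_y}\mb g(s_u)E\lambda_u+o(\Lambda_n)+o(n^{-1/2}).
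\end{equation}
Under (\ref{nondeg}), separation and continuity give a vector $\mb c$ and $y>0$ with $\mb c^\top\mb g\ge1$ on $\{h_0\le y\}$. Hence
\begin{equation}\label{sep}
\sqrt n\,\mb c^\top\vt_{b_n}\ge c\,r_n-o(1).
\end{equation}
The equivalences now follow as in part 3.
\end{proof}

\section{Proof of Theorem \ref{th3}}\label{S:th3}
Here $d=m$. Let $v=\Pi Y-\eta_n$ and $a_u=\int a\psi_u$. Since $\A Y=\mb G\eta_n+n^{-1/2}\mb G^{1/2}N$, Lemma \ref{l:info}(b) gives
\[
\lambda_u/a_u=(\Pi Y)_u-\{h_0(s_u)+X_u+R_u\},
\]
where
\[
X_u=\frac{(\mb G^{1/2}N)_u}{\sqrt n\,a_u},\qquad R_u=-\frac1{a_u}\Big\{\int\psi_uKv+2\rho J(\Pi Y,\psi_u)\Big\}.
\]
By complementarity,
\begin{equation}\label{comp}
(\Pi Y)_u=\{h_0(s_u)+X_u+R_u\}^+,\qquad\lambda_u=a_u\{h_0(s_u)+X_u+R_u\}^- .
\end{equation}
The variable $X_u$ is centred normal. Since $G(\psi_u,\psi_u)=a_u+O(m^{-2})$, its variance is $\{1+o(1)\}m/\{n\tau a(s_u)\}$, uniformly in $u$. Also
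\[
|R_u|\le C|v|_w+C\rho m^2+C\rho m^4\sum_{|u'-u|\le C}|v_{u'}| .
\]
Lemmas \ref{l:rep}(c), \ref{l:fluct}(a) and \ref{l:mass} give $E|v|_w^4=o(\sigma^4)$, because $\mu(\sigma)\to0$. By (\ref{comp}), $|v_u|\le|X_u|+|R_u|$. Since $\rho m^4\to0$, taking $L^4$ norms and then the maximum over $u$ gives $\max_uER_u^4=o(\sigma^4)$.

Let $u(t)$ be the bin containing $t$. By (\ref{comp}),
\[
\Lambda_n=\int_0^\tau a(t)\,E\{h_0(s_{u(t)})+X_{u(t)}+R_{u(t)}\}^-\dd t .
\]
We compare the integrand with $a(t_0)E\{h_0(t)+\varsigma N_0\}^-$, where $\varsigma^2=m/\{n\tau a(t_0)\}$. Both are $O(\sigma)$, so points within $s=m^{-3/4}$ of the endpoints contribute $o(n^{-1/2})$. At the other points, non-negativity gives $|h_0'(t)|\le h_0(t)/s+Cs$. Hence
\[
|h_0(s_{u(t)})-h_0(t)|\le C\{m^{-1/4}h_0(t)+m^{-7/4}\}=o(1)\{h_0(t)+\sigma\}.
\]
For fixed $\Gamma\ge1$, the set $\{h_0\le\Gamma\sigma\}$ shrinks to $t_0$, and the two integrands differ on it by $o(\sigma)$ uniformly. Outside this set, the fourth-moment bounds show that both are at most $C\sigma^4/h_0(t)^3$. The integral of this bound is at most $C\Gamma^{-2}\sigma^{1+1/\kappa}$. Letting $\Gamma\to\infty$ after $n\to\infty$, we get
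\[
\Lambda_n=a(t_0)\int_0^\tau E\{\varsigma N_0-h_0(t)\}^+\dd t+o(\sigma^{1+1/\kappa})+o(n^{-1/2}).
\]
The integral equals $E\int_0^{\varsigma N_0^+}\mu(y)\dd y$. By dominated convergence it is $\{1+o(1)\}C_\kappa\mu_0\varsigma^{1+1/\kappa}$. Letting $y\downarrow0$ in (\ref{dir}) gives $\vt_{b_n}=\Lambda_n\{\mb g(t_0)+o(1)\}+o(n^{-1/2})$, which proves part 1. Part 2 follows from this and part 1 of Theorem \ref{th2}.\qed

\section{Proof of Theorem \ref{th4}}\label{S:th4}
By Lemma \ref{l:emp}(b) and Theorem \ref{th1},
\begin{equation}\label{Ahat}
\|\A^{-1/2}(\widehat\A-\A)\A^{-1/2}\|=O_p(\epsilon_n).
\end{equation}
So $\widehat\A$ is positive definite with probability tending to one. By (\ref{corr}) and (\ref{grad}),
\[
\te-\bar Y=(\widehat\A^{-1}\A-\mathrm{id})(\bar Y-\he)+\widehat\A^{-1}e .
\]
The $\|\cdot\|_\rho$ norm of the right side is $O_p(\epsilon_n\sigma)+o_p(n^{-1/2})=o_p(n^{-1/2})$. Part 1 follows from (\ref{couple}) and Lemma \ref{l:fluct}(b), neither of which uses a condition on $\mu$.

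By (\ref{Ahat}), we may replace $\widehat\A$ by $\A$ in parts 2 and 3. Lemma \ref{l:rep}(a) gives $L^\top\A^{-1}L'=L(v_{L',n})\to G(v_L,v_{L'})$, which is part 2.

The quantity in part 3 becomes the squared norm of the orthogonal projection of $v_{L,n}$ on the range of $\mb U$. Take $y$ and $w_n$ from Lemma \ref{l:rep}(d). By Theorem \ref{th1}, with probability tending to one every active constraint has the form $\theta_u\ge0$ with $u\in\mathcal U_y$. The range of $\mb U$ then contains $w_n$. So the squared norm differs from $\|v_{L,n}\|_\rho^2=L^\top\A^{-1}L$ by at most $\ve^2+o(1)$, and $\ve$ is arbitrary.\qed

\section{Proofs of the propositions}\label{S:pr}
\begin{proof}[Proof of Proposition \ref{pr1}]
If $F_\eta=F$, then $S_\eta=1-r+rS$ with $r=\pi/\pi_\eta$. So $h_\eta=h\,\varphi(S)$ with $\varphi(S)=rS/(1-r+rS)$. If instead the derivative of $F_\eta$ in the direction $v$ vanishes, then $H_v=(1-\pi)\zeta_v(1-1/S)$. So $h_v=h\,\varphi(S)$ with $\varphi(S)=-(1-\pi)\zeta_v/S$. In both cases $\varphi$ depends on the covariates only through $\mb z$.

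For almost every $(\mb w,\mb z)$, the identity holds for three switching times $t_1<t_2<t_3<\tau$. For $j=1,2$, subtract the identities for $t_j$ and $t_3$ on $(t_j,t_3)$. The left side is the coefficient of the switch in $\eta$ or $v$, which does not depend on $j$. As $t\downarrow t_j$, the right side tends to the true coefficient times $\varphi(S(t_j))$. Since $S(t_1)>S(t_2)$, the function $\varphi$ takes the same value at two different points. This forces $r=1$ in the first case and $\zeta_v=0$ in the second. Then $h_\eta=h$ or $h_v=0$, respectively, and the rank conditions give $\eta=\eta_0$ or $v=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr2}]
Consider the directions $v$ whose intercept coordinate is $1$ and whose other regression coordinates are $0$. Put $\phi(t)=1-\int_0^tg_v$, so that $\zeta_v-H_v=\phi$. By (\ref{Gform}),
\[
G(v,v)=E\{\pi(1-\pi)\}+\int a\phi'^2+E[\delta^Iw_I\{\phi(t^R)-\phi(t^L)\}^2]-E[\delta^Rw_R\phi(t^L)^2].
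\]
By Lemma \ref{l:info}(a), there is a unique minimizer. Replacing $\phi$ by $|\phi|$ does not increase the value, so the minimizer has $\phi\ge0$. It is $G$-orthogonal to all baseline directions, and is therefore a linear combination of the representers of the coordinates. Hence $\phi'=\mb c^\top\mb g$ for some vector $\mb c$. By (\ref{K}), the equation $ag_v+Kv=0$ reads
\[
a(t)\phi'(t)=E[\delta^Rw_R\phi(t^L);\,t\le t^L]-E[\delta^Iw_I\{\phi(t^R)-\phi(t^L)\};\,t^L<t\le t^R].
\]
Assumptions A1--A2 imply $P(\delta^R=1,t^L=\tau)\ge c$. With $\bar\phi(t)=\max_{[t,\tau]}\phi$, we obtain
\[
a(t)\phi'(t)\ge c\,\phi(\tau)-C\,P(\delta^I=1,\ t^L\le t\le t^R)\,\bar\phi(t).
\]
This extends to $t=0$ and $t=\tau$, because the probability is upper semicontinuous in $t$. In particular $-\phi'\le C\bar\phi$, so $\bar\phi(t)\le\phi(\tau)+C\int_t^\tau\bar\phi$. Gronwall's inequality gives $1\le\bar\phi(0)\le C\phi(\tau)$. For small $\ve_0$ it follows that $\mb c^\top\mb g=\phi'>0$ on $\mathcal Z$, which implies (\ref{nondeg}).
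\end{proof}

\end{document}
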